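# A short proof of estimation consistency for the integrated partially linear model under explicit moment and signal conditions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The integrated partially linear model of Yang and Shao allows for centre-specific effects, measurement error and a batch effect in the nonlinear predictor. We give an elementary proof of their main theorem: the adaptive Lasso estimator converges at rate $(p_n/n)^{1/2}$ when the dimension $p_n$ is of order $n^a$, $a<1/3$. One summation-by-parts inequality controls the smoothing error, the batch adjustment and the cross terms together. It also yields the sharper, uniform rate $n^{-3/10}+p_nn^{-1/2}$ for the nonlinear component. Besides the original design, smoothness and tuning conditions, we state those left implicit there: a smooth kernel, a root-$n$ batch estimate, moment bounds and a lower bound on the non-zero coefficients. Counterexamples show that neither of the last two can be omitted. As in the original theorem, the measurement-error covariance is known.

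**KEYWORDS** Multi-centre study; partially linear model; batch effect; measurement error; adaptive Lasso; summation by parts

## 1. Introduction

When several centres contribute to one study, regression effects may differ between centres and predictors may be recorded with systematic or random errors. Yang and Shao [1] introduced the integrated partially linear model (IPLM) for such data. Their estimator combines partial residuals [2,3], a correction for measurement error [4,5] and the adaptive Lasso [6]. Their main result, Theorem 3.1, gives its convergence rates when the number of predictors diverges.

The first difficulty in proving it is that the smoother and the regression coefficients are computed from the same observations. The proof in [1], the only one we know, splits the score into seventeen terms. It bounds them using quoted uniform rates for local linear regression and Lemma A.1 of Liang and Li [5]. In a related screening problem, Li, Jia and Song [7] change to a leave-one-out kernel smoother, noting that local linear weights lengthen the analysis.

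The second difficulty is that the smoother is run on batch-adjusted design points, which themselves depend on the whole sample. Such generated covariates are treated in [8–10]. The expansions obtained there are finer than a rate theorem needs, and the general ones rest on empirical process theory.

We deal with both difficulties at once. Partial sums of the regression errors, ordered by the nonlinear predictor, are of size $\sqrt n$. They remain of that size if every design point is moved arbitrarily by $O(n^{-1/2})$. Summation by parts then bounds the inner product of the errors with *every* function of bounded variation, however it depends on the data. We apply this bound first to the kernel and then to the fitted curve. The result is one expansion, with three remainder terms, which serves for both the score and the Hessian. The only probabilistic tools beyond Markov's inequality are the Doob and Dvoretzky–Kiefer–Wolfowitz inequalities.

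The ingredients are classical. Integration by parts against an empirical distribution function is the method of Nadaraya [11] and Schuster [12], and Abel's inequality is used for partially linear models in [13]. Controlling cross terms by placing the fitted curve in a small function class is the principle of [14,15]. The penalty is handled by the usual convexity argument; compare [16]. Our contribution is to combine these ideas in a form that tolerates perturbed design points and can be summed over a growing number of coordinates.

Section 2 defines the model and estimator. Section 3 gives the assumptions, including those left implicit in [1], and the theorems. Section 4 shows that the theorem is false if the moment or the signal condition is omitted. Section 5 is a summary, and the proofs are in the Appendix.

## 2. Models

The number $K$ of centres is fixed. Centre $k$ supplies $n_k$ independent copies of $(Y_k,\boldsymbol Z_k,V_k,m_k)$, where

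$$
Y_k=\boldsymbol X_k^{\mathrm T}\boldsymbol\beta_k^*+f_k^*(W_k)+\epsilon_k,\qquad
\boldsymbol Z_k=\boldsymbol X_k+\boldsymbol U_k,\qquad
V_k=W_k+g_k(m_k;\boldsymbol\psi_k^*).
$$

Here $\boldsymbol\beta_k^*=\boldsymbol\beta^*+\boldsymbol\alpha_k^*\in\mathbb R^{p_n}$, $\sum_k\boldsymbol\alpha_k^*=\mathbf 0$ and $E(\epsilon_k\mid\boldsymbol X_k,W_k)=0$. The error $\boldsymbol U_k$ is centred, has known covariance $\Sigma_k$, and is independent of $(\boldsymbol X_k,W_k,m_k,\epsilon_k)$.

Given an estimate $\widehat{\boldsymbol\psi}_k$, put $v'_{ki}=v_{ki}-g_k(m_{ki};\widehat{\boldsymbol\psi}_k)$. Local linear regression on the $v'_{ki}$, with kernel $\kappa$, gives estimates $\widehat m_{ky}$ and $\widehat{\boldsymbol m}_{kz}$ of $m_{ky}(t)=E(Y_k\mid W_k=t)$ and $\boldsymbol m_{kz}(t)=E(\boldsymbol Z_k\mid W_k=t)$. The residuals are $\widehat y_{ki}=y_{ki}-\widehat m_{ky}(v'_{ki})$ and $\widehat{\boldsymbol z}_{ki}=\boldsymbol z_{ki}-\widehat{\boldsymbol m}_{kz}(v'_{ki})$.

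Let $\boldsymbol\theta=(\boldsymbol\beta,\boldsymbol\alpha_1,\dots,\boldsymbol\alpha_K)$ range over the subspace $\Theta$ on which $\sum_k\boldsymbol\alpha_k=\mathbf 0$, and write $\boldsymbol\beta_k=\boldsymbol\beta+\boldsymbol\alpha_k$. The pilot estimator $\widetilde{\boldsymbol\theta}$ minimizes

$$
Q(\boldsymbol\theta)=\sum_{k=1}^K\Big\{\sum_{i=1}^{n_k}(\widehat y_{ki}-\widehat{\boldsymbol z}_{ki}^{\mathrm T}\boldsymbol\beta_k)^2-n_k\boldsymbol\beta_k^{\mathrm T}\Sigma_k\boldsymbol\beta_k\Big\}.
$$

The estimator $\widehat{\boldsymbol\theta}$ of [1] minimizes

$$
l_p(\boldsymbol\theta)=Q(\boldsymbol\theta)+\sum_j\lambda_j\pi_j|\theta_j|,\qquad \pi_j=1/|\widetilde\theta_j|,
$$

where $\lambda_j=\lambda_\beta$ on the coordinates of $\boldsymbol\beta$, $\lambda_j=\lambda_\alpha$ on the others, and $0\cdot\infty=0$. Finally, $\widehat f_k=\widehat m_{ky}-\widehat{\boldsymbol m}_{kz}^{\mathrm T}\widehat{\boldsymbol\beta}_k$.

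## 3. Asymptotic properties

Write $r_n=(p_n/n)^{1/2}$ and $\mathcal A=\{j:\theta_j^*\ne0\}$. The positive constants $c$ and $C$ do not depend on $n$, the centre or the coordinate. The first eight assumptions follow the numbering of [1].

**Assumption 3.1:** The support of $W_k$ is a fixed compact interval $I_k$, and $m_k$ is bounded.

**Assumption 3.2:** The bandwidth for $m_{ky}$ and the bandwidth for $\boldsymbol m_{kz}$ are both of exact order $n^{-1/5}$. The kernel is non-negative and absolutely continuous, with $\kappa(0)>0$. For $s=0,1,2,3$, the functions $u^s\kappa(u)$ and $u^s\kappa'(u)$ are integrable and of bounded variation.

**Assumption 3.3:** The eigenvalues of $\operatorname{Cov}(\boldsymbol X_k\mid W_k)$ and of $\Sigma_k$ lie in $[c,C]$.

**Assumption 3.4:** On $I_k$, the density of $W_k$ lies in $[c,C]$.

**Assumption 3.5:** The functions $m_{ky}$, $f_k^*$ and the coordinates of $\boldsymbol m_{kz}$ are bounded by $C$, as are their first two derivatives.

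**Assumption 3.6:** Near $\boldsymbol\psi_k^*$, the gradient of $g_k$ in $\boldsymbol\psi_k$ is bounded uniformly in $m_k$, and $\widehat{\boldsymbol\psi}_k-\boldsymbol\psi_k^*=O_p(n^{-1/2})$.

**Assumption 3.7:** $cn\le n_k\le Cn$.

**Assumption 3.8:** $p_n=O(n^a)$ for some $0\le a<1/3$.

**Assumption 3.9:** $E(\epsilon_k^2\mid\boldsymbol X_k,W_k)$, $EX_{kj}^4$, $EU_{kj}^4$ and $E(\boldsymbol U_k^{\mathrm T}\boldsymbol\beta_k^*)^4$ are at most $C$.

**Assumption 3.10:** $\sum_{j\in\mathcal A}|\theta_j^*|^{-2}\le Cp_n^2$.

Assumptions 3.1–3.8 make the conditions of [1] precise, except that we need neither smooth densities nor any condition on the joint density of $(Y_k,W_k)$. No kernel is specified in [1]. Ours may be Epanechnikov, triangular, biweight, tricube or Gaussian, but not uniform.

The rate in Assumption 3.6 is taken for granted in [1]. It is the textbook rate for least squares with an intercept [17, Theorem 5.7 and Corollary 5.53]. For continuously differentiable $g_k$, it holds if $E(W_k\mid m_k)$ is constant, $\boldsymbol\psi_k^*$ is identifiable and interior to a compact parameter set, and the gradient at $\boldsymbol\psi_k^*$ has non-singular covariance. Any other root-$n$ estimator is allowed, and $m_k$ may depend on $\boldsymbol X_k$.

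Assumptions 3.9 and 3.10 are not listed in [1], but the proof there relies on such conditions. Its central limit step needs moment bounds to give the score the order $(np_n)^{1/2}$. Its bound on the penalty presupposes $\|\boldsymbol\pi_{\mathcal A}\|=O_p(p_n)$, and Assumption 3.10 is that requirement with the true coefficients in place of the pilot ones.

For a fixed model, Assumption 3.10 is automatic and the last bound in Assumption 3.9 follows from the others. Both assumptions allow $|\mathcal A|\to\infty$, for example with Gaussian $\boldsymbol U_k$ and all coefficients of exact order $p_n^{-1/2}$.

**Theorem 3.1:** *Suppose Assumptions 3.1–3.10 hold, $\lambda_\beta r_n\to0$ and $\lambda_\alpha r_n\to0$. Then $l_p$ has a unique minimizer on $\Theta$ with probability tending to one, and for every $k$,*

$$
\|\widehat{\boldsymbol\beta}-\boldsymbol\beta^*\|=O_p(r_n),\qquad
\|\widehat{\boldsymbol\alpha}_k-\boldsymbol\alpha_k^*\|=O_p(r_n),\qquad
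\sup_{I_k}|\widehat f_k-f_k^*|=O_p\big(n^{-3/10}+p_nn^{-1/2}\big).
$$

*The last rate also holds for $\max_i|\widehat f_k(v'_{ki})-f_k^*(w_{ki})|$.*

Averaging over the argument gives, in particular, the bound $E|\widehat f_k(\cdot)-f_k^*(\cdot)|=O_p(\max\{n^{-1/4},(n/p_n^3)^{-1/2}\})$ stated in [1]. Their selection theorem follows with little extra work.

**Theorem 3.2:** *In addition to the conditions of Theorem 3.1, suppose that $\lambda_\beta/p_n\to\infty$, $\lambda_\alpha/p_n\to\infty$, and $\beta_j^*=\alpha_{kj}^*=0$ for all $k$ and all $j>p_{n,0}$. Then*

$$
P\big(\widehat\beta_j=\widehat\alpha_{kj}=0\text{ for all }k\text{ and all }j>p_{n,0}\big)\to1.
$$

The case $a=0$ of these two results gives Theorem 3.3 of [1]. Asymptotic normality is a separate question, which we do not treat.

## 4. Counterexamples

Consider the following submodel. There is no batch effect, the two bandwidths are equal, $f_k^*=0$ and $\boldsymbol\alpha_k^*=\mathbf 0$. The coordinates of $\boldsymbol X_k$ are independent random signs, $\boldsymbol U_k$ is standard normal and $|\epsilon_k|\le C$. The variable $W_k$ is uniform on $[0,1]$ and independent of $(\boldsymbol X_k,\epsilon_k)$. Choose the kernel, bandwidth, $n_k$ and $p_n$ as in Section 3, so that Assumptions 3.1–3.8 hold.

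**Proposition 4.1:** *In this submodel, $\|\widehat{\boldsymbol\theta}-\boldsymbol\theta^*\|$ is not $O_p(r_n)$ in either of the following cases:*

*(a) $p_n\ge2$, $\|\boldsymbol\beta^*\|\to\infty$ and $\lambda_\beta=\lambda_\alpha=0$;*

*(b) $\lambda_\beta=\lambda_\alpha=\lambda$ and $p_n\ll n\|\boldsymbol\beta^*\|^2\ll\lambda\ll r_n^{-1}$.*

Case (a) includes $\boldsymbol\beta^*=(1,\dots,1)^{\mathrm T}$ with $p_n\to\infty$, where only the last bound in Assumption 3.9 fails. Case (b) can occur for every $a<1/3$, and only Assumption 3.10 fails. It is an instance of the known non-uniformity of the adaptive Lasso near zero [18].

The joint density condition of [1] does not exclude these cases. Take $\boldsymbol\beta^*=(\tau,0,\dots,0)^{\mathrm T}$. In (a), let $\epsilon_k$ be uniform on $[-1,1]$ and independent of $\boldsymbol X_k$. In (b), let $Y_k$ be uniform on $[-1,1]$ with $P(X_{k1}=1\mid Y_k)=(1+3\tau Y_k)/2$, so that $E(Y_k\mid X_{k1})=\tau X_{k1}$, and draw the other signs independently. In both cases $(Y_k,W_k)$ has constant density on its support.

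## 5. Summary

Under Assumptions 3.1–3.10 and the original tuning conditions, estimation and selection consistency for the IPLM follow from one bound on partial sums and from convexity. The batch adjustment enters only through $\max_i|v'_{ki}-w_{ki}|$, so its dependence on the data never has to be analysed. The moment and signal conditions cannot simply be dropped, since the parametric rate would then be false.

## Appendix: Technical proofs

When working within one centre, we drop $k$ and write $n$ for $n_k$ and $\boldsymbol b$ for $\boldsymbol\beta_k^*$. Let $F$ and $F_n$ be the true and empirical distribution functions of $W$. Put $\delta=Ln^{-1/2}$ and

$$
\mathcal E=\Big\{\max_i|v_i'-w_i|\le\delta,\ \ \sup|F_n-F|\le\delta\Big\}.
$$

Assumption 3.6 and the inequality $P(\sup|F_n-F|>\delta)\le2e^{-2L^2}$ of [19] show that $\liminf_nP(\mathcal E)\to1$ as $L\to\infty$. It therefore suffices to argue on $\mathcal E$, with $L$ fixed and $n$ large. Constants may depend on $L$.

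Let $J$ be the closed $\delta$-neighbourhood of $I$. Write $\|\phi\|_V$ for the supremum of $|\phi|$ plus the total variation of $\phi$.

Call a scalar variable $R=\mu(W)+\xi$ *regular* if $E(\xi\mid W)=0$, $E(\xi^2\mid W)\le C$, and $\mu,\mu',\mu''$ are bounded by $C$. Extend $\mu$ to $J$ along its end tangents. Let $\widehat\mu$ be the local linear fit of the $R_i$ on the $v_i'$ with bandwidth $h\asymp n^{-1/5}$, and put $\widehat R_i=R_i-\widehat\mu(v_i')$.

**Lemma A.1:** *For each regular $R$ there is a random variable $T\ge1$ with $ET^2\le C$ such that*

$$
\Big|\sum_i\xi_i\phi(t_i)\Big|\le T\sqrt n\,\|\phi\|_V \tag{A1}
$$

*simultaneously for all functions $\phi$ on $J$ and all points $t_i$ with $|t_i-w_i|\le\delta$.*

**Proof:** Put $T=1+(D_1+D_2)/\sqrt n$, where

$$
D_1=\sup_t\Big|\sum_{w_i\le t}\xi_i\Big|,\qquad D_2=\sup_t\sum_{|w_i-t|\le\delta}|\xi_i|.
$$

The conditions $t_i\le t$ and $w_i\le t$ can disagree only if $|w_i-t|\le\delta$. Hence $|\sum_{t_i\le t}\xi_i|\le D_1+D_2$ for every $t$, and summation by parts gives (A1).

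Given the $w_i$, the $\xi_i$ are independent and centred. Doob's inequality $E\max_{s\le n}S_s^2\le4ES_n^2$, applied to their ordered partial sums $S_s$, gives $ED_1^2\le Cn$.

For $D_2$, cut the line into half-open cells of length $2\delta$, and let $A_l$ be the sum of $|\xi_i|$ over the $w_i$ in cell $l$. Then $EA_l\le Cn\delta$ and $\sum_l\operatorname{Var}A_l\le nE\xi^2$. Since $D_2\le2\max_lA_l$,

$$
ED_2^2\le8\max_l(EA_l)^2+8\sum_l\operatorname{Var}A_l\le Cn.\qquad\blacksquare
$$

**Lemma A.2:** *On $\mathcal E$, every regular $R$ satisfies*

$$
\sup_J|\widehat\mu-\mu|\le CTn^{-3/10},\qquad\|\widehat\mu-\mu\|_V\le CTn^{-1/10}. \tag{A2}
$$

**Proof:** For $t\in J$ put $u_i=(v_i'-t)/h$. By definition, $\widehat\mu(t)=\sum_i\ell_i(t)R_i$, where

$$
\ell_i(t)=\frac{\kappa(u_i)}{nh}\,(1,0)M(t)^{-1}\binom1{u_i},\qquad
M(t)=\frac1{nh}\sum_i\kappa(u_i)\begin{pmatrix}1&u_i\\u_i&u_i^2\end{pmatrix}.
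$$

The empirical distribution function of the $v_i'$ lies between $F_n(\cdot-\delta)$ and $F_n(\cdot+\delta)$, so it is within $C\delta$ of $F$. For integrable $\phi$ of bounded variation on $\mathbb R$, integration by parts therefore gives

$$
\Big|\frac1{nh}\sum_i\phi(u_i)-\int\phi(u)F'(t+hu)\,du\Big|\le C\|\phi\|_V\,\frac\delta h, \tag{A3}
$$

and $\delta/h\to0$.

For some $c>0$ and every $t\in J$, we have $\kappa(u)F'(t+hu)\ge c$ on $[c,2c]$ or on $[-2c,-c]$. Thus (A3) gives $\|M^{-1}\|\le C$. It also gives $\|M'\|\le C/h$, and hence $\|(M^{-1})'\|\le C/h$. The weights are therefore Lipschitz. For $r=0,1$ (and almost every $t$ when $r=1$),

$$
\ell_i^{(r)}(t)=\frac{\phi_{r,t}(u_i)}{nh^{1+r}},
$$

where $\phi_{r,t}$ is a linear combination of $\kappa,u\kappa,\kappa',u\kappa'$ with coefficients bounded by $C$.

Local linear weights reproduce every affine function $q$, so $\sum_i\ell_i^{(r)}(t)q(v_i')=q^{(r)}(t)$. Taking for $q$ the tangent to $\mu$ at $t$ yields

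$$
\widehat\mu^{(r)}(t)-\mu^{(r)}(t)=\frac1{nh^{1+r}}\sum_i\phi_{r,t}(u_i)\big\{\xi_i+\mu(w_i)-q(v_i')\big\}.
$$

By (A1), the $\xi_i$ contribute at most $CT\sqrt n/(nh^{1+r})$. Since $|\mu(w_i)-q(v_i')|\le C(\delta+h^2u_i^2)$, the rest is at most $Ch^{-r}(\delta+h^2)$ by (A3). The total is at most $CTh^{-r}n^{-3/10}$. The case $r=0$ is the first claim, and integrating the case $r=1$ over $J$ gives the second. ■

**Lemma A.3:** *On $\mathcal E$, any two regular variables $R$ and $R^\circ$, smoothed with possibly different bandwidths, satisfy*

$$
\Big|\sum_i\widehat R_i\widehat R_i^\circ-\sum_i\xi_i\xi_i^\circ\Big|\le CTT^\circ\sqrt n. \tag{A4}
$$

**Proof:** We have $\widehat R_i=\xi_i-d_i$ with $d_i=\widehat\mu(v_i')-\mu(w_i)$. The difference in (A4) is thus

$$
\sum_id_id_i^\circ-\sum_i\xi_i^\circ d_i-\sum_i\xi_id_i^\circ .
$$

By (A2), $|d_i|\le CTn^{-3/10}$, so the first sum is at most $CTT^\circ n^{2/5}$ in absolute value. Applying (A1) at the $v_i'$ and at the $w_i$, and then (A2), gives

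$$
\Big|\sum_i\xi_i^\circ d_i\Big|\le T^\circ\sqrt n\,(\|\widehat\mu\|_V+\|\mu\|_V)\le CTT^\circ\sqrt n.
$$

The third sum is symmetric to the second. ■

**Proof of Theorem 3.1:** *Step 1: score and Hessian.* Within one centre, put

$$
H=\frac1n\sum_i\widehat{\boldsymbol z}_i\widehat{\boldsymbol z}_i^{\mathrm T}-\Sigma,\qquad
\boldsymbol s=\frac1n\sum_i\widehat{\boldsymbol z}_i(\widehat y_i-\widehat{\boldsymbol z}_i^{\mathrm T}\boldsymbol b)+\Sigma\boldsymbol b,\qquad
\Omega=E\operatorname{Cov}(\boldsymbol X\mid W).
$$

Assumptions 3.3 and 3.9 give $\|\boldsymbol b\|^2\le C\boldsymbol b^{\mathrm T}\Sigma\boldsymbol b\le C$. Also $\boldsymbol m_z^{\mathrm T}\boldsymbol b=m_y-f^*$. Hence $Z_1,\dots,Z_{p_n}$, $Y$ and $\boldsymbol Z^{\mathrm T}\boldsymbol b$ are all regular.

Let $\xi_j$ and $T_j$ belong to $Z_j$, and let $T_0$ be the sum of the variables $T$ belonging to $Y$ and $\boldsymbol Z^{\mathrm T}\boldsymbol b$. The errors $\xi$ of these last two variables differ by $e=\epsilon-\boldsymbol U^{\mathrm T}\boldsymbol b$. Since $E\xi_j\xi_l=(\Omega+\Sigma)_{jl}$ and $E\xi_je=-(\Sigma\boldsymbol b)_j$, (A4) gives

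$$
\begin{aligned}
(H-\Omega)_{jl}&=\frac1n\sum_i(\xi_{ij}\xi_{il}-E\xi_j\xi_l)+O(T_jT_ln^{-1/2}),\\
s_j&=\frac1n\sum_i(\xi_{ij}e_i-E\xi_je)+O(T_jT_0n^{-1/2}).
\end{aligned}
$$

By Assumption 3.9, each centred average has variance at most $C/n$. By Lemma A.1, $T_0=O_p(1)$ and $\sum_{j\ge1}T_j^2=O_p(p_n)$. Summing squares over the entries, we obtain

$$
\|H-\Omega\|=O_p(p_nn^{-1/2})=o_p(1),\qquad\|\boldsymbol s\|=O_p(r_n). \tag{A5}
$$

*Step 2: linear component.* For $\boldsymbol\theta\in\Theta$ and $\boldsymbol\Delta_k=\boldsymbol\beta_k-\boldsymbol\beta_k^*$, we have exactly

$$
Q(\boldsymbol\theta)-Q(\boldsymbol\theta^*)=\sum_kn_k\big(\boldsymbol\Delta_k^{\mathrm T}H_k\boldsymbol\Delta_k-2\boldsymbol s_k^{\mathrm T}\boldsymbol\Delta_k\big). \tag{A6}
$$

The constraint gives $\sum_k\|\boldsymbol\Delta_k\|^2=K\|\boldsymbol\beta-\boldsymbol\beta^*\|^2+\sum_k\|\boldsymbol\alpha_k-\boldsymbol\alpha_k^*\|^2$. By (A5), with probability tending to one, the quadratic part of (A6) is thus at least $cn\|\boldsymbol\theta-\boldsymbol\theta^*\|^2$. In that case $Q$ and $l_p$ are strongly convex on $\Theta$ and have unique minimizers.

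Put $\lambda=\max(\lambda_\beta,\lambda_\alpha)$. Moving from $\boldsymbol\theta^*$ to $\widehat{\boldsymbol\theta}$ lowers the penalty by at most $\lambda\|\boldsymbol\pi_{\mathcal A}\|\,\|\widehat{\boldsymbol\theta}-\boldsymbol\theta^*\|$. So $l_p(\widehat{\boldsymbol\theta})\le l_p(\boldsymbol\theta^*)$ implies

$$
\|\widehat{\boldsymbol\theta}-\boldsymbol\theta^*\|\le C\sum_k\|\boldsymbol s_k\|+C\lambda\|\boldsymbol\pi_{\mathcal A}\|/n. \tag{A7}
$$

With $\lambda=0$, this gives $\|\widetilde{\boldsymbol\theta}-\boldsymbol\theta^*\|=O_p(r_n)$.

Assumption 3.10 gives $\min_{\mathcal A}|\theta_j^*|\ge c/p_n$, and Assumption 3.8 gives $r_n=o(1/p_n)$. With probability tending to one, therefore, $|\widetilde\theta_j|\ge|\theta_j^*|/2$ throughout $\mathcal A$, and so $\|\boldsymbol\pi_{\mathcal A}\|\le Cp_n$. The last term of (A7) is then at most $C\lambda r_n^2=o(r_n)$. Hence $\|\widehat{\boldsymbol\theta}-\boldsymbol\theta^*\|=O_p(r_n)$.

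*Step 3: nonlinear component.* Within one centre, writing $\widehat{\boldsymbol b}=\widehat{\boldsymbol\beta}_k$,

$$
\widehat f-f^*=(\widehat m_y-m_y)-(\widehat{\boldsymbol m}_z-\boldsymbol m_z)^{\mathrm T}\boldsymbol b-\widehat{\boldsymbol m}_z^{\mathrm T}(\widehat{\boldsymbol b}-\boldsymbol b).
$$

Applying (A2) to $Y$, $\boldsymbol Z^{\mathrm T}\boldsymbol b$ and each $Z_j$ gives

$$
\sup_J|\widehat f-f^*|\le CT_0n^{-3/10}+C\Big(\sum_{j\ge1}T_j^2\Big)^{1/2}\|\widehat{\boldsymbol b}-\boldsymbol b\|=O_p(n^{-3/10}+p_nn^{-1/2}).
$$

The claim at the sample points follows because $v_i'\in J$ and $|f^*(v_i')-f^*(w_i)|\le C\delta$. ■

**Proof of Theorem 3.2:** Obtain $\bar{\boldsymbol\theta}$ from $\widehat{\boldsymbol\theta}$ by setting $\widehat\beta_j$ and every $\widehat\alpha_{kj}$ to zero for $j>p_{n,0}$. Put $\boldsymbol d=\widehat{\boldsymbol\theta}-\bar{\boldsymbol\theta}$. Both points lie in $\Theta$ and within $O_p(r_n)$ of $\boldsymbol\theta^*$. By (A5) and (A6), the gradient of $Q$ is uniformly $O_p(nr_n)$ on the segment joining them.

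Each deleted coordinate has weight at least $1/\|\widetilde{\boldsymbol\theta}-\boldsymbol\theta^*\|$. Thus $l_p(\widehat{\boldsymbol\theta})\le l_p(\bar{\boldsymbol\theta})$ gives

$$
\frac{\min(\lambda_\beta,\lambda_\alpha)}{\|\widetilde{\boldsymbol\theta}-\boldsymbol\theta^*\|}\,\|\boldsymbol d\|\le Q(\bar{\boldsymbol\theta})-Q(\widehat{\boldsymbol\theta})\le O_p(nr_n)\|\boldsymbol d\|.
$$

If $\boldsymbol d\ne\mathbf 0$, then $\min(\lambda_\beta,\lambda_\alpha)\le O_p(nr_n^2)=O_p(p_n)$. The probability of this tends to zero. ■

**Proof of Proposition 4.1:** Put $\tau=\|\boldsymbol\beta^*\|$.

(a) Fix a centre. The variables $Z_j$ and $e/\tau=(Y-\boldsymbol Z^{\mathrm T}\boldsymbol b)/\tau$ are regular with $\mu=0$. For such variables $\|\widehat\mu\|_V\le CTn^{-1/10}$, so the proof of Lemma A.3 gives $n^{2/5}$ in place of $\sqrt n$. Hence

$$
\Big\|n\boldsymbol s-\sum_i(\boldsymbol z_ie_i+\boldsymbol b)\Big\|=O_p(\tau p_n^{1/2}n^{2/5})=o_p(n\tau r_n).
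$$

Let $\Pi$ be the orthogonal projection onto $\boldsymbol b^\perp$. The $\Pi\boldsymbol U_i$ are independent of all the $(\boldsymbol x_i,e_i)$. Given the latter, $\Pi\sum_i(\boldsymbol z_ie_i+\boldsymbol b)$ is Gaussian with covariance $(\sum_ie_i^2)\Pi$. Its squared norm is therefore stochastically at least $(\sum_ie_i^2)\chi^2_{p_n-1}$.

Since $\sum_ie_i^2/(n\tau^2)\to1$ in probability, $\|\boldsymbol s\|\ge c\tau r_n$ with probability bounded away from zero. Without a penalty, $\boldsymbol s=H(\widehat{\boldsymbol b}-\boldsymbol b)$. The bound on $H$ in (A5) does not involve $\boldsymbol b$, so $\|H\|=O_p(1)$. As $\tau\to\infty$, the error is not $O_p(r_n)$.

(b) Here $\tau\to0$, so Assumption 3.9 holds. Neither (A5) nor the pilot rate used Assumption 3.10. Since $r_n=o(\tau)$, they give $\|\widetilde{\boldsymbol\theta}\|=O_p(\tau)$ and $\|\nabla Q(\mathbf 0)\|=O_p(n\tau)$. With probability tending to one, $Q$ is convex on $\Theta$, and then

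$$
l_p(\boldsymbol\theta)-l_p(\mathbf 0)\ge\big(\lambda/\|\widetilde{\boldsymbol\theta}\|-\|\nabla Q(\mathbf 0)\|\big)\|\boldsymbol\theta\|.
$$

The bracket is positive with probability tending to one, because $n\tau^2=o(\lambda)$. In that case $\widehat{\boldsymbol\theta}=\mathbf 0$, and the error equals $\tau\gg r_n$. ■
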